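# Strange attractors in the Hebbian free recall dynamics of working memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulation by Li, Liu, Liu and Hu suggests that the modular network model of free recall can hold its memories in a strange attractor. We prove that it can, with weights given by their Hebbian rule. For any n ≥ 2 hypercolumns of m ≥ 3 minicolumns, we store m non-overlapping patterns, two of them much more weakly than the others. We take a suitable large adaptation gain and a large adaptation time constant from a set of positive measure. The network then has an attracting set on which every stored pattern, and no other, is recalled repeatedly. This set carries a Sinai–Ruelle–Bowen (SRB) measure with a positive Lyapunov exponent. Trajectories from a set of positive volume are distributed according to this measure, and their sequences of recalled patterns have positive entropy. The proof reduces the network to a rank one map and applies the theory of Wang and Young.

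**Keywords:** Working memory, Free recall, Hebb's rule, Strange attractor, SRB measure

## 1 Introduction

In free recall, the items held in working memory return one after another without a cue. Attractor networks store such items in symmetric Hebbian weights. Symmetric weights alone drive a network to equilibrium [1], so a second mechanism must carry it from one item to the next. In the model of Lansner et al. [2], this mechanism is neural adaptation. The model has n hypercolumns, each made of m competing minicolumns.

Villani et al. [3] studied synchronization and limit cycles of this model for m = 2. Li, Liu, Liu and Hu [4] allowed any m and gave conditions for a Hopf bifurcation and for global stability. They also simulated a network that recalls three patterns with positive Lyapunov exponents, and suggested that patterns can be stored in a strange attractor. Neither a simulation nor a horseshoe can settle this, since a long chaotic transient may still end on a stable cycle.

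Irregular transitions between memories in adaptive networks have been studied by simulation and mean-field methods [5, 6]. With asymmetric weights, Hopfield networks can realize any structurally stable dynamics [7], and chaotic attractors can be encoded directly in the couplings [8]. Tanzi and Young [9] obtained physical measures for a class of abstract excitation–inhibition networks. The closest rigorous results give SRB measures for externally forced oscillators [10, 11, 12]. We know of no earlier proof of such an attractor in an autonomous associative memory with symmetric Hebbian weights.

In this paper, we prove the suggestion of [4] for every n ≥ 2, every m ≥ 3 and every recall threshold in (1/2, 1). The result is Theorem 2. It uses the smooth equations and the learning rule of [4], with no input, noise or hidden units. It concerns non-overlapping patterns, of which two are weak and the others strong, and a particular regime of strong, slow adaptation. The strong patterns return in cyclic order. Between them the weak patterns alternate a chaotically varying number of times. We do not treat the particular parameter values simulated in [4].

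The mechanism is the following. When a strong pattern interrupts the alternation, the adaptation variables record the phase at which this happened. The record sets the amplitude with which the alternation restarts. Since the period depends on the amplitude, a small change in the record becomes a large change in the next phase. This use of shear comes from Wang and Young [10], and our main tool is their rank one theory [13, 14]. Our task is to show that the network supplies its own kicks, that its return map has a smooth singular limit, and that the hypercolumns remain synchronized during the chaotic motion.

Section 2 describes the model. Section 3 analyzes it and proves the theorem, and Section 4 concludes. Two longer calculations are given in the appendices.

## 2 Problem formulation

Hypercolumn $i$ has a state $s_i\in\mathbb R^m$, an adaptation level $a_i\in\mathbb R^m$ and an output $h(s_i)$, where $h_j(s_i)=e^{s_{ij}}/\sum_l e^{s_{il}}$. The dynamics are

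$$\dot s_i=\sum_{k\ne i}W_{i,k}h(s_k)-s_i-a_i,\qquad \dot a_i=\bar g\,h(s_i)-\alpha a_i, \tag{1}$$

with $\bar g>0$ and $\alpha=1/\tau\in(0,1)$.

Fix a threshold $\vartheta\in(1/2,1)$. A pattern $[z_1,\dots,z_n]$ is *recalled* when $h_{z_i}(s_i)>\vartheta$ for all $i$.

We store the patterns $[j,\dots,j]$, $1\le j\le m$. Up to relabelling, these are any $m$ patterns that share no minicolumn. The rule of [4] acts on connections between different hypercolumns. Each presentation adds $1$ if both ends are active and $-1/(m-2)$ if exactly one is. The total is then multiplied by a positive gain. This gives

$$W_{i,k}=\frac1{n-1}\sum_{j=1}^m w_j\Big(e_je_j^T-\frac{e_j\mathbf 1^T+\mathbf 1e_j^T}{m}\Big),\qquad i\ne k, \tag{2}$$

where $w_j$ is proportional to the number of presentations of pattern $j$. Any positive $w_j$ with rational ratios arise in this way.

**Definition 1.** The *recall sequence* of a trajectory lists the recalled patterns in order, with immediate repetitions deleted. It has *positive entropy* if its number of distinct blocks grows exponentially with the block length.

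**Definition 2.** An *SRB measure* is an invariant probability measure that has a positive Lyapunov exponent and absolutely continuous conditional measures on unstable manifolds. A trajectory is *generic* for a measure if the time average of every continuous function converges to its integral.

## 3 Analysis of the dynamical system

The sums $\mathbf 1^Ts_i$ and $\mathbf 1^Ta_i$ obey stable linear equations and do not affect the outputs, so we set them to their limits. The synchronized states, in which all hypercolumns agree, form an invariant subspace. We work there until Section 3.3, and subscripts now denote minicolumns. Put

$$\bar g=\frac2{\varepsilon^2},\quad w_1=2(u-\Delta),\quad w_2=2(u+\Delta),\quad w_3=\dots=w_m=w,\quad \lambda=\frac{\varepsilon^2w}{m\tau}.$$

Patterns 1 and 2 are called *weak*, and the others *strong*. With $\Delta_1=(1-2/m)\Delta$, define

$$x=\frac{s_1-s_2}2,\qquad b=\varepsilon\Big(\frac{a_1-a_2}2+\Delta_1\Big),$$

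$$y_j=s_j-\frac{s_1+s_2}2,\qquad A_j=a_j-\frac{a_1+a_2}2+\frac wm\qquad(j\ge3).$$

Write $\phi=\tanh x$ and $q=\operatorname{sech}^2x$. The strong outputs are $\rho_j=e^{y_j}/(2\cosh x+\sum_{l\ge3}e^{y_l})$. The weak outputs are $(1-\rho)(1\pm\phi)/2$, where $\rho=\sum_j\rho_j$. Measuring time in units of $\varepsilon$, we obtain

$$\begin{aligned}
x'&=\varepsilon[(1-\rho)u\phi+\rho\Delta-x]-b,\\
b'&=(1-\rho)\phi-\varepsilon\alpha(b-\varepsilon\Delta_1),\\
y_j'&=\varepsilon[w\rho_j-y_j-A_j+2u/m-(1-\rho)(u-\Delta\phi)],\\
A_j'&=\varepsilon^{-1}(2\rho_j+\rho-1+\lambda)-\varepsilon\alpha A_j .
\end{aligned}\tag{3}$$

We fix a rational $u>1/(4\vartheta(1-\vartheta))$ and set $x_\vartheta=\operatorname{artanh}(2\vartheta-1)$.

### 3.1 Oscillation analysis

For $\rho=0$ and $\alpha=0$, the weak patterns obey

$$x'=\varepsilon(u\phi-x)-b,\qquad b'=\phi. \tag{4}$$

At $\varepsilon=0$, this system conserves $E=b^2/2+\log\cosh x$. Substituting $\log\cosh x=Er$ gives

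$$\oint\phi^{2j}dt=2\sqrt2\int_0^1\frac{\sqrt E\,(1-e^{-2Er})^{j-1/2}}{\sqrt{1-r}}\,dr .$$

The integrand has a positive derivative in $E$, so

$$\frac d{dE}\oint\phi^{2j}dt>0,\qquad j=0,1,2. \tag{5}$$

In particular, the period increases with the amplitude.

**Lemma 1.** For small $\varepsilon>0$, system (4) has a hyperbolic stable cycle $\Gamma_\varepsilon$. It is symmetric about the origin and attracts every point it encloses except the origin. It depends smoothly on $\varepsilon\ge0$, and $\max_{\Gamma_\varepsilon}x>x_\vartheta$. On $\Gamma_0$,

$$\oint(uq-1)\,dt<0,\qquad\oint(uq-1)\phi^2dt<0. \tag{6}$$

Proof: The change of $E$ in one turn is $\varepsilon I(E)+O(\varepsilon^2)$, where

$$I(E)=\oint(u\phi-x)\,db=\oint(uq-1)b^2dt=\iint(uq-1)\,dx\,db.$$

The double integral is over the interior of the orbit. Thus $I$ is positive for small $E$ and negative for large $E$, and $I'(E)=\oint(uq-1)dt$.

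Suppose $I(E)=0$. Then $uq-1$ changes sign on the orbit, at a single value of $|x|$. For $\chi=1$ or $\chi=\phi^2$, the ratio $\chi/b^2$ increases strictly with $|x|$. Let $c$ be its value at the sign change. Then $(uq-1)(\chi-cb^2)<0$ almost everywhere, which gives (6). Hence $I'<0$ at every zero, and there is exactly one zero. On its orbit $\Gamma_0$ we have $\max\phi^2>1-1/u>(2\vartheta-1)^2$.

In polar coordinates, the return map of $\{b=0,\ x>0\}$ takes the form $P(x)=xe^{\varepsilon G(x,\varepsilon)}$, with $G$ smooth up to $x=0$ and $\varepsilon=0$. Here $G(x,0)=I/(x\phi)$ and $G(0,0)=\pi(u-1)>0$. For small $\varepsilon$, therefore, $G$ is positive up to a simple zero $x_\varepsilon$. This gives the cycle, and local uniqueness gives its symmetry. ∎

Let $T_\varepsilon$ be the period. Parametrize $\Gamma_\varepsilon$ by a phase in $\mathbb S=\mathbb R/\mathbb Z$ that advances at speed $1/T_\varepsilon$ and vanishes at $(x_\varepsilon,0)$. Let $\Theta(x,b)$ be the asymptotic phase of a point in the basin.

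**Lemma 2.** There is a smooth positive function $\Psi$ on $[0,x_\vartheta]$ such that

$$\varepsilon\,x\,\partial_x\Theta(x,0)=-\Psi(x)+O(\varepsilon)$$

uniformly on $(0,x_\vartheta]$. The estimate remains valid after applying $x\partial_x$ any fixed number of times.

Proof: Let $T(x)$ be the return time. Then $\Theta(x,0)=\sum_{j\ge0}(1-T(P^jx)/T_\varepsilon)$. The coordinate $\sigma=\int_{x_\vartheta}^x dx/(xG)$ maps $(0,x_\varepsilon)$ onto $\mathbb R$. In it, $P$ becomes $\sigma\mapsto\sigma+\varepsilon+\varepsilon^2g$, where $g$ is a smooth function of $x\in[0,x_\varepsilon]$, uniformly in $\varepsilon$.

The function $xG$ has simple zeros at both ends. Hence the $\sigma$-derivatives of $g$ and $T$ of positive order are $O(e^{-c|\sigma|})$. Along an orbit $\sigma_j$ we have $\sum_je^{-c|\sigma_j|}=O(1/\varepsilon)$. Therefore

$$\log\frac{\partial\sigma_j}{\partial\sigma}=\sum_{i<j}\log\big(1+\varepsilon^2g_\sigma(\sigma_i)\big)=O(\varepsilon)$$

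uniformly in $j$. By induction, the same bound holds for its derivatives. Comparing sums with integrals, we get for $r\ge1$

$$\varepsilon\,\partial_\sigma^r\Theta=-\frac1{T_\varepsilon}\int_\sigma^\infty\partial_\sigma^rT+O(\varepsilon)=\partial_\sigma^{r-1}\Big(\frac T{T_\varepsilon}-1\Big)+O(\varepsilon).$$

Take $\Psi=(1-T/T_0)/G$ at $\varepsilon=0$. It is positive by (5). ∎

The next lemma will control differences between hypercolumns. It is proved in Appendix A.

**Lemma 3.** Fix $\hat u\le0$. For small $\varepsilon>0$, the following system is exponentially stable when $q$ is evaluated along $\Gamma_\varepsilon$:

$$\xi'=\varepsilon(\hat uq-1)\xi-\beta,\qquad\beta'=q\xi. \tag{7}$$

### 3.2 Switching analysis

Fix rationals $\bar b\ge2+\max_{\Gamma_0}|b|$ and $\kappa_0>0$ with $4\kappa_0\bar b<x_\vartheta$ and $m\kappa_0\bar b<u$. Let $\kappa=\kappa_0$ if $m=3$, and let $\kappa\in(0,\kappa_0]$ if $m\ge4$. Set

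$$\Delta=\frac{m\kappa\bar b}2,\quad\omega=\kappa\varepsilon,\quad\lambda_0=\frac{2(1-\omega)}{m-1+\omega},\quad\tau=\frac{\varepsilon^2w}{m\lambda_0}+O(1). \tag{8}$$

We let $w\to\infty$ with $\varepsilon$ and $\kappa$ fixed, so that $\lambda\to\lambda_0$.

In the slow time $\theta=\varepsilon\alpha t$, the levels $\ell_j=\varepsilon^2\alpha A_j$ satisfy

$$d\ell_j/d\theta=2\rho_j+\rho-1+\lambda-\ell_j.$$

The *level model* is this equation with $\rho_j\in\{0,1\}$, where pattern $j$ switches on at $\ell_j=0$ and off at $\ell_j=m\lambda$. An interval with $\rho=1$ is a *strong phase*, and one with $\rho=0$ is a *weak phase*. For $\lambda=\lambda_0$, a strong phase lasts $\log(1/\omega)$.

**Lemma 4.** For all small $\omega>0$, the level model with $\lambda=\lambda_0$ has a periodic solution in which the strong patterns are active in cyclic order. They are separated by weak phases of equal length $\theta_0(\lambda)$. Each level is positive except at the moment when its pattern switches on. Moreover, $\theta_0\ne\lambda\,d\theta_0/d\lambda$.

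Proof: Start at $\ell_3=0$. After the strong phase, $\ell_j^+=\lambda+\omega(\ell_j-\lambda)$ for $4\le j\le m$. Denote the level of pattern 3 by $\ell^+_{m+1}=m\lambda$. The weak phase then has $e^{\theta_0}=1+\ell_4^+/(1-\lambda)$. After cyclic relabelling, the new levels are

$$(1-\lambda)\frac{\ell_{j+1}^+-\ell_4^+}{1-\lambda+\ell_4^+},\qquad 3\le j\le m.$$

For $m=3$ we get $\theta_0=\log\frac{1+2\lambda}{1-\lambda}$. Thus $\theta_0-\lambda\,d\theta_0/d\lambda\to-\infty$ as $\omega\to0$.

For $m\ge4$, the map preserves $\{0\le\ell_4\le\dots\le\ell_m\le m\lambda\}$ and has Lipschitz constant $O(\omega)$. At its fixed point the last gap $\ell_m-\ell_{m-1}$ is positive, and each earlier gap is a positive multiple of the next. This proves positivity. The function $e^{\theta_0}$ is algebraic in $\lambda$, analytic at $\omega=0$ and greater than 1. So $\theta_0/\lambda$ is not constant, and its derivative is nonzero for all small $\omega>0$. ∎

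We now resolve the switch. Put

$$\nu=(1-\lambda_0)/\varepsilon,\qquad Z_0=2u/m-u-\nu/\varepsilon,\qquad Z=y_3+A_3-Z_0.$$

As $\varepsilon\to0$, the number $1/\nu$ tends to $2/(3\kappa_0)$ if $m=3$ and to $0$ if $m\ge4$. While $Z$ and $A_3-\log w$ are bounded, we have $\rho_3=O(1/w)$ and $A_3'\to-\nu$. Choose the origin of time so that, in the limit,

$$A_3=\log\frac{\varepsilon w}{2\nu}+Z_0-\nu t. \tag{9}$$

Then (3) converges to (4) together with

$$Z'=\nu e^{\nu t+Z}\operatorname{sech}x-\varepsilon Z+\varepsilon\Delta\phi. \tag{10}$$

**Lemma 5.** Let $(x,b)$ move along $\Gamma_\varepsilon$ with phase $\psi$ at $t=0$. Equation (10) has a unique solution that is bounded as $t\to-\infty$, and this solution blows up at a finite time $t_*(\psi)$. The map $R(\psi)=\psi+t_*(\psi)/T_\varepsilon$ is smooth in $(\psi,\varepsilon,1/\nu,\Delta)$ up to $\varepsilon=0$ and $1/\nu=0$. At $\varepsilon=0$, it is a circle diffeomorphism.

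Proof: Let $\zeta$ be the periodic solution of $\zeta'=-\varepsilon\zeta+\varepsilon\Delta\phi$. Since $\phi$ changes sign after half a period, $\zeta$ is smooth in $\varepsilon$ and vanishes at $\varepsilon=0$. Put $Y=Z-\zeta$ and $r=\nu t$. Regard $g=e^\zeta\operatorname{sech}x$ as a function of the phase. The bounded solution satisfies

$$Y(r)=\int_{-\infty}^re^{-\varepsilon(r-r_1)/\nu}\,e^{r_1+Y(r_1)}\,g\Big(\psi+\frac{r_1}{\nu T_\varepsilon}\Big)dr_1 .$$

For very negative $r$ this is a contraction. Parameter derivatives produce only powers of $r_1$, so its solution is smooth in the parameters. It blows up because $Y>0$ and $dY/dr\ge ce^{r+Y}-CY$. Near the blow-up, $dr/dY$ and its derivatives are $O(e^{-Y})$. Hence the blow-up time is smooth as well.

At $\varepsilon=0$ the equation is separable and gives

$$e^{\nu T_0\psi}=\int_{-\infty}^{R}\nu T_0\,e^{\nu T_0\psi_1}g(\psi_1)\,d\psi_1.$$

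So $R'>0$. At $1/\nu=0$, $R$ is the identity. ∎

Let $A_\Sigma$ be the value of (9) at a sufficiently negative time $t_0$. On the section $A_3=A_\Sigma$ we distinguish a circle parametrized by $\psi$. On it:

- $(x,b,Z)$ is the solution of Lemma 5 at time $t_0$;
- for $j\ge4$, $A_j$ equals a reference level $\bar A_j$ specified in Appendix B;
- for $j\ge4$, $y_j+A_j$ is the periodic solution of its limiting linear equation.

Identify a small tubular neighborhood of this circle with $M=\mathbb S\times\mathbb D$, where $\mathbb D$ is a closed ball in $\mathbb R^{2m-4}$. For $z\in M$, let $B(z)$ be the value of $b$ at the blow-up of (4), (10). Then $B$ is smooth, and $B(\psi,0)$ is the value of $b$ on $\Gamma_\varepsilon$ at phase $R(\psi)$. We take $\mathbb D$ so small that $|B|\le\bar b-1$.

Let $\mathcal P$ follow (3) through one strong and one weak phase, until the next strong pattern reaches the level $A_\Sigma$, and then relabel the strong patterns cyclically. Relabelling is a symmetry, and $\mathcal P^{m-2}$ is a return map of the flow. The following proposition is proved in Appendix B.

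**Proposition 1.** Fix a small $\varepsilon>0$ and $\kappa$, and let $w\to\infty$.

(i) There is a change of parameter $p=p(\tau)$, with $dp/d\tau$ tending to a nonzero constant, such that $\mathcal P_p(z)$ converges in $C^3$, jointly in $z$ and $p\bmod 1$, to

$$\big(p+\Theta(X,\varepsilon(\Delta-X)),\,0\big)+\mathcal E(z),\qquad X=\kappa\big(\bar b+\varepsilon\Delta_1-B(z)\big). \tag{11}$$

For $m=3$, $\mathcal E=\big(-\frac{\varepsilon\log\cosh X}{(1+2\lambda_0)T_\varepsilon},0\big)$. For $m\ge4$, $\|\mathcal E\|_{C^3}\le K\kappa$.

(ii) For large $w$, $\mathcal P_p$ is an embedding, and $|\det D\mathcal P_p(z)|\le K|\det D\mathcal P_p(\tilde z)|$ for all $z,\tilde z\in M$.

(iii) Over one step of $\mathcal P$, $\int\sum_j\rho_j(1-\rho_j)\,dt=O(w^{-1}\log w)$.

The constant $K$ is independent of $\kappa$ and locally uniform in $\varepsilon>0$.

### 3.3 Synchronization analysis

**Proposition 2.** For small $\varepsilon$ and then large $w$, one step of $\mathcal P$ contracts the linearized differences between hypercolumns by a factor of at least 2, uniformly on $M$.

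Proof: Consider perturbations whose sum over the hypercolumns is zero. In the original time, and modulo multiples of $\mathbf 1$, each hypercolumn obeys

$$\dot\xi_j=-\frac{w_j}{n-1}\delta h_j-\xi_j-\beta_j,\qquad\dot\beta_j=\bar g\,\delta h_j-\alpha\beta_j,$$

where $\delta h_j=h_j(\xi_j-\sum_lh_l\xi_l)$. Normalize $\xi_2=-\xi_1$ and $\beta_2=-\beta_1$, and use the maximum norm. Let $\chi=\sum_j\rho_j(1-\rho_j)$. For $j\ge3$ we have $|\delta h_j|\le2\chi|\xi|$. Omitting terms bounded by $C\chi|\xi|$, with $C$ independent of $w$, leaves a triangular system with three blocks.

First, $\dot\beta_j=-\alpha\beta_j$ for $j\ge3$. Over one step, these variables are multiplied by at most $\omega+o(1)$.

Second, in the rescaled time, $(\xi_1,\varepsilon\beta_1)$ obeys (7) with $\hat u=-u/(n-1)$, with $q$ replaced by $(1-\rho)q$, and with an extra leak $\varepsilon\alpha$ in the second equation. Its propagator is bounded during the strong phase. The weak phase has length of order $w$, and in it $(x,b)$ approaches a cycle that tends to $\Gamma_\varepsilon$. By Lemma 3, the propagator is bounded uniformly in $w$ and is $o(1)$ over the whole step.

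Third, for $j\ge3$,

$$\dot\xi_j=-\frac w{n-1}\delta h_j-\xi_j-\beta_j+O(|\xi_1|).$$

Put $\Xi=\max_{j\ge3}|\xi_j|$. When $\Xi\ge|\xi_1|$, a maximizing index satisfies $\xi_j\,\delta h_j\ge0$. Then

$$\dot\Xi\le-\Xi+\max_{j\ge3}|\beta_j|+C|\xi_1|.$$

So the triangular system has a uniformly bounded propagator, whose norm over one step is at most $\omega+o(1)$. By Proposition 1(iii) and Gronwall's inequality, the omitted terms change it by $o(1)$. ∎

### 3.4 Attractor analysis

We use a special case of the theorem of Wang and Young. Their hypotheses are also collected in [11, Section 4].

Let $F_p:M\to\mathbb S$ be a $C^3$ family. Put $f_p=F_p(\cdot,0)$ and $f=f_{p_*}$, and let $\mathcal C$ be the critical set of $f$. Consider the following conditions.

**(H1)** There is a neighborhood $U=\{\operatorname{dist}(\cdot,\mathcal C)<\delta_0\}$ such that $f''\ne0$ on $U$ and $|f'|\ge27$ outside $U$. The orbits of the critical values stay more than $2\delta_0$ from $\mathcal C$. For each $\psi\in U\setminus\mathcal C$ there is an $N$, comparable to $|\log\operatorname{dist}(\psi,\mathcal C)|$, with $f^j\psi\notin U$ for $0<j<N$ and $|(f^N)'(\psi)|\ge3^N$.

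**(H2)** Each critical value of $f$ is a repelling fixed point. At $p_*$, the critical value and the continuation of the fixed point have different $p$-derivatives.

**(H3)** $dF_{p_*}\ne0$ on $\mathcal C\times\{0\}$.

**(H4)** Each interval of monotonicity of $f$ is mapped onto $\mathbb S$.

**Theorem 1** ([13, 14]). Assume (H1)–(H4) and fix $K$. There is $\delta>0$ with the following property. Let $\mathcal P_p$ be a $C^3$ family of embeddings of $M$ into its interior, within $\delta$ of $(F_p,0)$ in $C^3$ jointly in $(z,p)$. Suppose that the Jacobian determinants at any two points have ratio at most $K$. Then, for $p$ in a set of positive measure, $\mathcal P_p$ has an SRB measure with no zero Lyapunov exponent, with respect to which it is isomorphic to a Bernoulli shift.

The cited papers consider families converging to $(F_p,0)$. The form above follows by applying their result to a sequence of putative counterexamples.

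**Lemma 6.** For every small $\varepsilon_1>0$, there is a family $F_p$ that satisfies (H1)–(H4) and has the following property. For each $\delta>0$, there are $\varepsilon\in[\varepsilon_1/2,\varepsilon_1]$ and a rational $\kappa$ for which (11), after a translation of $p$, is within $\delta$ of $(F_p,0)$ in $C^3$.

Proof: Omit $\mathcal E$ if $m\ge4$. After translating $p$, the first component of (11) is $p+\varepsilon^{-1}\Phi(B(z))$ with $\Phi(0)=0$.

The orbit of $(X,\varepsilon(\Delta-X))$ meets $b=0$ at a time $O(\varepsilon)$ and at a point $X(1+O(\varepsilon))$. These estimates hold with derivatives in $B$. They are uniform in $\kappa$, because (4) is smooth up to $\kappa=0$ in the variables $(x,b)/\kappa$. Lemma 2 now gives

$$\Phi'(B)=\frac{\Psi(\kappa(\bar b-B))}{\bar b-B}+O(\varepsilon)\quad\text{in }C^3.$$

So $\Phi$ is bounded in $C^4$, and $\Phi'\ge c>0$.

On $\Gamma_\varepsilon$, the function $b$ has exactly two critical points. They lie at $x=0$ and are nondegenerate. By Lemma 5, $V(\psi)=\Phi(B(\psi,0))$ also has exactly two critical points, both nondegenerate, and

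$$c\operatorname{dist}(\psi,\mathcal C)\le|V'(\psi)|\le C\operatorname{dist}(\psi,\mathcal C). \tag{12}$$

The constants are independent of $\varepsilon$ and $\kappa$.

The number $(\max V-\min V)/\varepsilon$ is continuous in $\varepsilon$ and varies by more than 1 on $[\varepsilon_1/2,\varepsilon_1]$. For each $\kappa$, choose $\varepsilon$ so that it is an integer. For $m=3$ this defines $F_p$. For $m\ge4$, let $\kappa\to0$ through rationals, along a subsequence on which $\varepsilon$ converges and $\Phi$ converges in $C^3$. The limit defines $F_p$, and $\mathcal E\to0$.

In both cases $f_p=p+LV$ with $1/\varepsilon_1\le L\le2/\varepsilon_1$, and the two critical values coincide modulo 1. Take an arc of fixed length at a fixed distance $2d_0>0$ from $\mathcal C$. It contains a point $v$ with $L(V(v)-\max V)\in\mathbb Z$. Put $p_*=v-L\max V$. Then $v$ is the common critical value and is a repelling fixed point. The two derivatives in (H2) are $1$ and $1/(1-f'(v))$, so (H2) holds. Condition (H4) holds because $L$ is large.

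For (H1), take $\delta_0=C_0/L$, with $C_0$ fixed by (12) so that $|f'|\ge27$ outside $U$. Let $\psi\in U$ have distance $d>0$ from $\mathcal C$. Then $|f\psi-v|\asymp Ld^2=O(1/L)$. Let $N\geq 2$ be the first time at which the lifted distance of $f^N\psi$ from $v$ reaches $d_0$. Then $N$ is comparable to $|\log d|$, and

$$\Lambda=|(f^{N-1})'(f\psi)|\ge(cL)^{N-1}.$$

The distances from $v$ grow geometrically, and $f''/f'$ is bounded within $d_0$ of $v$. So the distortion is bounded, and $\Lambda Ld^2\ge c$. Hence

$$|(f^N)'(\psi)|\asymp Ld\Lambda\ge c\sqrt{L\Lambda}\ge3^N$$

for large $L$.

Finally, the blow-up from a critical point occurs at $x=0$, where $b'=0$. The variation of the blow-up time therefore does not contribute to $dB$. Thus $dB$ is the differential of the $b$-component of a fixed-time map of (4), and it is nonzero. This proves (H3). ∎

**Theorem 2.** Let $n\ge2$, $m\ge3$ and $\vartheta\in(1/2,1)$. There are $\bar g>0$, positive rationals $w_1,w_2$ and a number $w_0$ with the following property. For every $w_3=\dots=w_m=w\ge w_0$, there is a set of time constants $\tau>1$ of positive Lebesgue measure for which the network (1), (2) satisfies (A)–(C).

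**(A)** It has an asymptotically stable compact invariant set $\mathcal A$ of synchronized states. Every trajectory attracted to $\mathcal A$ recalls each stored pattern infinitely often. After a finite time it recalls no other pattern.

**(B)** The set $\mathcal A$ carries an ergodic SRB measure with one positive, one zero and $2mn-2$ negative Lyapunov exponents.

**(C)** For initial states in a set of positive Lebesgue measure in $\mathbb R^{2mn}$, the trajectory is generic for this measure, has a positive Lyapunov exponent, and has a recall sequence of positive entropy.

Proof: Choose a small $\varepsilon_1$, then a small $\delta$, then $\varepsilon$ and $\kappa$ by Lemma 6, and finally a large $w$. By Proposition 1, Theorem 1 applies. For a set of $\tau$ of positive measure, $\mathcal P$ has a Bernoulli SRB measure $\mu$. Since $D\mathcal P$ is close to a map of rank at most one, it contracts areas. So exactly one exponent is positive.

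*Step 1: the full network.* Extend $\mathcal P$ to the section of the full phase space on which the mean of $A_3$ over the hypercolumns equals $A_\Sigma$. By Proposition 2, a thin neighborhood of $M$ is mapped into its interior, and the differences between hypercolumns decay exponentially. Let $\mathcal A$ be the union of the trajectories through $\bigcap_k\mathcal P^k(M)$. It is asymptotically stable.

Each strong phase recalls its pattern. By Lemma 1, each weak phase recalls patterns 1 and 2. Any other pattern would require the outputs of two hypercolumns to differ by at least $2\vartheta-1$. This proves (A).

All exponents transverse to $M$ are negative, so $\mu$ is also an SRB measure of the extended map. It is ergodic for $\mathcal P^{m-2}$, and its suspension proves (B).

For an ergodic SRB measure with no zero exponent, the stable manifolds of typical points fill a set of positive volume [15]. Points of this set are generic. They approach typical orbits exponentially, so they have the same Lyapunov exponents [16, Theorem 4.1]. It remains to prove the claim about entropy.

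*Step 2: the number of recalls detects $B$.* Let $\mathcal N$ be the number of weak recalls in the weak phase that follows the next strong phase. We claim that there is $C_1$, independent of $\varepsilon_1$, with the following property. If $B(\tilde z)-B(z)\ge C_1\varepsilon$, then every value of $\mathcal N$ near $z$ exceeds every value near $\tilde z$. The neighborhoods are taken in the full section.

The two oscillations restart below the threshold. They meet $b=0$ at amplitudes $x$ and $\tilde x$ with $\log(x/\tilde x)\ge cC_1\varepsilon$. Each turn raises $\log x$ by $O(\varepsilon)$. So $P^J\tilde x\le x<P^{J+1}\tilde x$ for some $J\ge cC_1-1$.

From then on the two spirals are interlaced. Counting from $x$ and $P^J\tilde x$, they pass the threshold within one turn of each other. Their accumulated return times differ by at most $\int_0^{x_\varepsilon}|dT/dx|\,dx\le C$. By Lemma 5 and Step 4 of Appendix B, the lengths of the two weak phases also differ by at most $C$.

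The second oscillation has spent $J$ extra turns below the threshold. It therefore makes at least $cJ-C$ fewer recalls. The peaks of a spiral increase strictly to a value above the threshold, so small perturbations affect only a bounded number of recalls. The claim follows for large $C_1$.

*Step 3: $B$ varies by more than $C_1\varepsilon$ on the support of $\mu$.* Suppose it does not. The support is $O(\delta)$-close to $\mathbb S\times\{0\}$, so $V(\psi)$ varies on it by $O(\varepsilon)$.

If the support meets $U\times\mathbb D$, then (12) places all of it within $O(\sqrt\varepsilon)$ of $\mathcal C$. But the image of a support point in $U\times\mathbb D$ is within $O(\varepsilon)$ of $v$. This is a contradiction.

Otherwise, $|f'|\ge27$ on the support. For small $\delta$, a thin cone around the $\psi$-direction is then invariant and expanded there. Any vector whose image lies outside this cone is contracted. The conditional densities of an SRB measure are positive [17], so the support contains a local unstable curve. Its tangent vectors contract in backward time and hence lie in the cone. Its iterates stay in the support and grow until they meet $U\times\mathbb D$. This is again a contradiction.

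*Step 4: entropy.* By Steps 2 and 3, there are open sets $O,\tilde O$ of positive $\mu$-measure and an integer $N_0$ such that $\mathcal N>N_0$ on $O$ and $\mathcal N\le N_0$ on $\tilde O$. For a generic point $z$, let $\iota_k=1$ if $\mathcal N(\mathcal P^kz)>N_0$, and let $\iota_k=0$ otherwise.

Take a weak limit of the empirical measures of $(\mathcal P^kz,(\iota_{k+j})_{j\ge0})$. It is a joining of $\mu$ with a stationary binary process. In it, $\iota_0=1$ on $O$ and $\iota_0=0$ on $\tilde O$, so it is not a product. Every joining of a Bernoulli system with a system of zero entropy is a product [18]. Hence the binary process has positive entropy, and $(\iota_k)$ has exponentially many blocks.

Since $\mathcal N$ is bounded, a block of $k$ values of $\iota$ is determined by a block of $O(k)$ recalled patterns. This proves (C). ∎

**Remark 1.** For integer $w$, the weights in Theorem 2 are produced by the learning rule of [4] from a finite list of presentations. The restriction $m\ge3$ is necessary for a synchronized strange attractor, because the synchronized dynamics are planar when $m=2$.

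## 4 Conclusion

A network with symmetric Hebbian weights and adaptation can store its patterns in a strange attractor. For a set of initial states of positive volume, the chaos persists for all time and appears in the recall sequence, and only stored patterns are eventually recalled. We proved this for non-overlapping patterns of unequal strengths and a positive measure set of time constants. Overlapping patterns of equal strength, and attractors with two positive exponents as in the simulation of [4], are not covered by this argument.

## Appendix A. Proof of Lemma 3

Let $H=T_\varepsilon/2$, and choose time so that $x(0)=0<x'(0)$. Then $x(H)=0$, and $q$ has period $H$. Integrals without limits are over $[0,H]$.

For $\hat u=u$, system (7) is the variational equation of (4). It has the solutions $v_1=(x',\phi)$ and $v_2=(\xi_2,\beta_2)$, where $v_2(0)=(0,1/x'(0))$. Their Wronskian is $D(t)=\exp(\varepsilon\int_0^t(uq-1))$. By symmetry,

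$$v_1(H)=-v_1(0),\qquad v_2(H)=-Sv_1(0)-D(H)v_2(0)$$

for some $S$. At $\varepsilon=0$ we have $v_2=-\partial_E(x,b)$. Differentiating $(x,b)(H)=-(x,b)(0)$ in $E$ gives $S=dH/dE$, which is positive by (5).

For general $\hat u$, put $\eta=\varepsilon(u-\hat u)>0$ and write $(\xi,\beta)=c_1v_1+c_2v_2$. Then

$$c_1'=-\eta q\xi\beta_2/D,\qquad c_2'=\eta q\xi\phi/D.$$

Let $N=I+O(\varepsilon)$ be the transition matrix of $(c_1,c_2)$ over $[0,H]$. The monodromy matrix of (7) is similar to $-Q$, where

$$Q=\begin{pmatrix}1&S\\0&D(H)\end{pmatrix}N.$$

We integrate by parts, using $\phi'=qx'$, $\beta_2'=q\xi_2$ and $\phi(0)=\phi(H)=0$. Up to $O(\varepsilon^2)$, both $N_{11}-1$ and $N_{22}-1$ equal

$$\eta\int\phi q\xi_2=-\frac\eta2\frac d{dE}\int\phi^2<0 .$$

By (6), $D(H)-1$ is also negative and of order $\varepsilon$.

The term of $N_{21}$ that is linear in $\eta$ is

$$\eta\int\frac{(\phi^2/2)'}{D}=\frac{\eta\varepsilon}2\int\frac{\phi^2(uq-1)}D .$$

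For the quadratic term we may put $\varepsilon=0$. Starting from $(c_1,c_2)=(1,0)$, the coefficients of $\eta$ satisfy $(c_1^{(1)})'=-\phi'\beta_2$ and $c_2^{(1)}=\phi^2/2$. The coefficient of $\eta^2$ in $N_{21}$ is therefore

$$\int q\phi\big(c_1^{(1)}x'+c_2^{(1)}\xi_2\big)=\Big(-\frac16+\frac12\Big)\int\phi^3q\xi_2=-\frac1{12}\frac d{dE}\int\phi^4 .$$

By (5) and (6), $N_{21}$ is negative and of order $\varepsilon^2$. Thus

$$\det(I-Q)=(N_{11}-1)\big(D(H)N_{22}-1\big)-SN_{21}+O(\varepsilon^3)>0.$$

Also $\det(I+Q)=4+O(\varepsilon)>0$, and $\det Q=\exp(\varepsilon\int(\hat uq-1))\in(0,1)$. By the Schur–Cohn criterion, both multipliers lie inside the unit circle. ∎

## Appendix B. Proof of Proposition 1

Here convergence includes three derivatives in the initial point and in $\tau$. The $\tau$-derivatives of (3) are $O(1/w)$, and one step takes time $O(w)$. So $\tau$ can be treated like an initial value in the estimates. By Lemma 4, the strong patterns that are not being switched have $A_j\ge cw$. Their outputs are exponentially small during the switches.

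*Step 1: switching on.* Up to any fixed large value $Z=Z_1$, the solution converges to that of (4), (10) by regular perturbation. From there until $y_3=\sqrt w$, we have

$$w\rho_3\ge c\min(e^Z,w),\qquad y_3'=\varepsilon\big(w\rho_3+O(Z)\big)\ge c\,w\rho_3.$$

Take $y_3$ as the independent variable. The other variables are $t,x,b$, all $A_j$, and $y_j+A_j$ for $j\ge4$. The right sides of their equations are $O(1/(w\rho_3))$, together with all partial derivatives. The integral of this bound is $O(e^{-Z_1}+w^{-1/2})$.

Let $w\to\infty$ and then $Z_1\to\infty$. At $y_3=\sqrt w$, these variables agree up to $o(1)$ with their values at the blow-up. In particular, $b\to B(z)$.

*Step 2: the strong phase.* Setting $\rho_3=1$ and all other $\rho_j=0$ makes (3) linear, with a uniformly bounded propagator. Along the linear solution, $y_3$ first rises at a speed of order $w$, and

$$y_3=w-A_3+O(1+we^{-\varepsilon t}),$$

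with $t$ measured from the start of the phase. The level $A_3$ increases at speed at least $\nu_+/2$, where $\nu_+=\kappa(2+\lambda_0)$. Up to the level $A_3=w-\log w-C_2$, we therefore have

$$\int we^{-y_3}dt\le Ce^{-C_2}+o(1),\qquad\int we^{y_j}dt=o(1)\quad(j\ge4).$$

The omitted terms and their partial derivatives are $O(we^{-y_3})$ in the equation for $y_3$. In the other equations they are $O(e^{-y_3}+\sum_{j\ge4}we^{y_j})$.

For large $C_2$, variation of constants and Gronwall's inequality show that the true solution obeys the same bounds and has bounded derivatives. The linear equations for the variables other than $y_3$ do not contain $y_3$. So those variables follow the linear system up to $o(1)$.

The strong phase multiplies $b-\varepsilon\Delta_1$ by $\omega+o(1)$, while $x$ relaxes to $\Delta-b/\varepsilon$. Hence $(x,b)\to(X,\varepsilon(\Delta-X))$, with $X$ as in (11).

Near the end of the phase, write $Y=w-y_3-A_3+\text{const}$ and $A_3=w-\log w+\text{const}+\nu_+t$. For suitable constants, the equation for $Y$ converges on bounded intervals to

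$$Y'=\nu_+e^{\nu_+t+Y}\cosh X-\varepsilon Y. \tag{13}$$

Before the level considered above, the linearization of this scalar equation is $-\varepsilon$ plus an integrable term. It therefore forgets its initial value exponentially, and so do its derivative equations. Thus $Y$ converges to the solution of (13) that is bounded at $-\infty$.

This solution blows up, as in Lemma 5. The factor $\cosh X$ only translates it in time. So the blow-up occurs at

$$A_3=A_+-\log\cosh X,$$

where $A_+=w-\log w+\text{const}$ is independent of the orbit. The argument of Step 1, with $-y_3$ and $1-\rho_3$ in place of $y_3$ and $\rho_3$, carries the solution to $y_3=-\sqrt w$.

*Step 3: the weak phase.* Let $i$ be the next strong pattern. Setting all $\rho_j=0$ leaves an $O(\alpha)$ perturbation of (4), together with linear equations. The initial point lies in a compact part of the basin of the hyperbolic cycle. There the flow has derivatives bounded uniformly in time, as one sees in coordinates given by the asymptotic phase.

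Along this flow, $y_3$ first falls at a speed of order $w$, and $y_j=-A_j+O(1+we^{-\varepsilon t})$. The level $A_i$ decreases at speed at least $\nu/2$. Up to the section,

$$\int we^{y_i}dt\le Ce^{\nu t_0}+o(1),\qquad\int we^{y_j}dt=o(1)\quad(j\ne i).$$

For sufficiently negative $t_0$, the estimates of Step 2 apply, now with the nonlinear variation of constants formula. All variables except $y_i$ follow the unperturbed flow up to $o(1)$. The variable $y_i+A_i-Z_0$ converges to the solution of Lemma 5. The other sums $y_j+A_j$ converge to their periodic solutions.

The point $(x,b)$ converges to $\Gamma_\varepsilon$. Its phase is

$$\Theta(X,\varepsilon(\Delta-X))+t_{\rm weak}/T_{\varepsilon,\alpha}+o(1).$$

Here $t_{\rm weak}$ is the time needed to reach the section, and $T_{\varepsilon,\alpha}=T_\varepsilon+O(\alpha)$ is the period of the perturbed cycle.

*Step 4: the levels.* Up to $o(1)$, the $A_j$ follow the level model with the actual switching levels. Take as reference the level model that switches on at $A_\Sigma$ and off at $A_+$. The periodic solution of Lemma 4 persists for it. Let $\bar A_j$ be its levels on the section, and let $\bar t$ be the duration of its weak phase.

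Put $p=\bar t/T_{\varepsilon,\alpha}$, plus the constant that accounts for our choice of $\psi$ on the section. Now $\bar t$ is $\tau/\varepsilon$ times a smooth function of $\lambda$, $A_\Sigma/\tau$ and $A_+/\tau$. Hence

$$\frac{dp}{d\tau}\to\frac{\theta_0-\lambda\,d\theta_0/d\lambda}{\varepsilon T_\varepsilon}\ne0,$$

and the higher derivatives tend to zero.

The deviations from the reference are $O(1)$ on the scale $w$, so in the limit they propagate linearly. If pattern 3 switches on at $\ell_{\rm on}$ and off at $\ell_{\rm off}$, each other $\ell_j-\lambda$ is multiplied by

$$\frac{2+\lambda-\ell_{\rm off}}{2+\lambda-\ell_{\rm on}}=\omega+o(1).$$

At the end of the strong phase, $A_3$ deviates by $-\log\cosh X$. Every other $A_j$ deviates by $O(\omega)+O(\log\cosh X)$, which is $O(\kappa)$ in $C^3$ for fixed $\varepsilon$. A deviation $\delta A_i$ changes $t_{\rm weak}$ by $\varepsilon\,\delta A_i/(1-\lambda_0+\ell_4^+)$, in the notation of Lemma 4.

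For $m=3$ we have $\ell_4^+=3\lambda_0$, which gives the stated $\mathcal E$. For $m\ge4$, the number $1-\lambda_0$ is bounded below. So the change in $t_{\rm weak}$ and the final deviations of the levels are $O(\kappa)$. This proves (i).

*Step 5: the determinant.* The map $\mathcal P$ is a transition between transversal sections, and no orbit meets $M$ in between. It is therefore an embedding. By Liouville's formula, $\log|\det D\mathcal P|$ differs by a bounded amount from the integral of

$$\operatorname{div}=\varepsilon\Big[\sum_{j=1}^mw_jh_j(1-h_j)-(m-1)(1+\alpha)\Big].$$

We bound the variation of this integral over $M$, uniformly in $\kappa$.

The total time varies by $O(1)$. This includes the shift of the switch-off time, since $(\log\cosh X)/\nu_+=O(\kappa)$.

The weak patterns contribute $\varepsilon u\int q\,dt$ over the weak phase, up to $O(1)$. The values of $X/\kappa$ lie in a fixed compact subset of $(0,\infty)$. So any two orbits leave a fixed neighborhood of the unstable focus of (4) within time $O(1)$ of each other. Before they leave, $\int(1-q)\,dt$ is bounded. Afterwards they approach the cycle at a uniform exponential rate. This contribution therefore varies by $O(1)$.

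While a pattern switches on, Step 1 gives

$$\int\varepsilon w\rho_3(1-\rho_3)\,dt=\int(1-\rho_3)\,dy_3+O(1)=\log w+O(1).$$

The bound is uniform in $\kappa$, since (10) is regular at $\kappa=0$ for $m\ge4$. Before the pattern switches off, $\varepsilon w(1-\rho_3)$ converges to the first term on the right of (13). Up to a translation of time, this is the same function for all orbits. The same change of variable then gives $\log w+c+o(1)$ for the strong phase and the switch-off together, with $c$ independent of the orbit. The remaining contribution is bounded by Step 3.

This proves (ii). Dividing the last estimates by $\varepsilon w$ proves (iii). ∎
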